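\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tests}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Norm}[1]{\|#1\|}

\title{No Effective Converse Theorem\\for Safety under Smooth Model Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordinary differential equation that stays safe, within a bounded region, under all small disturbances has a barrier certificate. We prove that no algorithmically checkable notion of certificate covers all equations that stay safe under small \emph{smooth, time-invariant} errors in the vector field. For some large $n$ and $r$, we construct one computable $C^\infty$ vector field on $\R^n$, with a bounded safe set, for which no algorithm separates the unsafe initial balls from those that are safe for every $C^r$-close vector field. Moreover, deciding this kind of robust safety is $\Sigma^0_2$-complete, and hence strictly harder than deciding safety itself.
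\end{abstract}

\section{Introduction}

A converse theorem states that a proof method for safety always has a proof to offer. For barrier certificates~\cite{PJ}, early results~\cite{PR,WS} needed special assumptions on the dynamics. Ratschan~\cite{Ratschan} showed that, on a bounded safe set, robustness against small disturbances is enough (see also Liu~\cite{Liu}), and he proposed a converse theory for further types of certificates. His theorem supports a well-known thesis: undecidability of safety comes from treating models as exact, and disappears for systems whose safety survives small errors~\cite{Fraenzle,AB,Quasi,BB}.

The theorems behind this thesis let the error vary arbitrarily with time. But a wrong coefficient, or a neglected term, is the same smooth function of the state at all times. So it is natural to ask which certificates are complete for the systems that tolerate all small errors of this kind. We prove that none are, if the dimension and the number of derivatives used to measure the error are large enough. The errors are otherwise arbitrary. They need not preserve any symmetry, equilibrium, or invariant surface.

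The proof builds a computer that tests its own vector field. Its solutions approach a network of saddle points. Close to this network, a smooth error acts essentially through finitely many Taylor coefficients. The computer measures those coefficients with growing precision, and switches itself off before they can falsify the computation.

\section{Problem Definition}

\begin{definition}
A \emph{safety verification problem} $(f,I,U)$ consists of a smooth vector field $f$ on $\R^n$, a set $I$ of initial states, and an open set $U$ of unsafe states with bounded complement. It is \emph{safe} iff no solution of $\dot x=f(x)$ that starts in $I$ enters $U$ at a time $t\geq0$.
\end{definition}

We fix a closed rational ball whose interior contains $\R^n\setminus U$, and write $\Norm{\cdot}_r$ for the $C^r$-norm on this ball.

\begin{definition}
The problem $(f,I,U)$ is \emph{$C^r$-robustly safe with margin $\delta>0$} iff $(g,I,U)$ is safe for every smooth $g$ with $\Norm{g-f}_r\leq\delta$. It is \emph{$C^r$-robustly safe} iff it has such a margin.
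\end{definition}

The robust safety of~\cite{Ratschan} asks for more: all curves from $I$ with $\Norm{\dot x-f(x)}\leq\delta$ have to avoid $U$. We call this \emph{safety under disturbances}. A smooth vector field is \emph{computable} iff it and its derivatives can be evaluated to any given precision by an algorithm.

\begin{definition}
A \emph{certificate system} for $f$ and $U$ is an algorithm that takes a closed rational ball $I$ and a finite string, the \emph{certificate}, and that accepts only if $(f,I,U)$ is safe.
\end{definition}

This covers every variant of barrier certificates that has a finite description and can be checked by an algorithm. It also covers proofs in any sound, effectively axiomatized theory. The closest earlier results that we know are the following.
\begin{itemize}
\item Problems that are safe under disturbances can be verified algorithmically~\cite{Fraenzle,AB,Quasi}, and the complexity of doing so has been studied~\cite{BB,Blanc}. For polynomial equations and bounded time horizons, there is a complete proof calculus for robust safety~\cite{PQ}.
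\item Smooth and even polynomial systems on compact spaces simulate Turing machines~\cite{Moore90,Tao,CMP}. These results concern the exact equation.
\item There are simulations that tolerate errors. They use an unbounded state space~\cite{GCB}, or a tolerance that shrinks with the memory used by the machine~\cite{Bournez}. So they give no margin for a bounded system that simulates a machine with unbounded memory.
\item Henzinger and Raskin~\cite{HR} proved an undecidability result that is robust under perturbations of the timing of trajectories. It does not perturb the dynamics.
\end{itemize}

Our main result is:

\begin{theorem}
\label{thm:main}
There are integers $n$ and $r$, a computable $C^\infty$ vector field $f$ on $\R^n$, and a set $U$ that is the union of an open rational ball and the exterior of another one, with the following property. From every Turing machine one can compute a closed rational ball $I$, disjoint from the closure of $U$, and a rational $\delta>0$, such that
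\begin{itemize}
\item if the machine halts, then $(f,I,U)$ is not safe, and
\item if it does not halt, then $(f,I,U)$ is $C^r$-robustly safe with margin $\delta$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:cert}
For these $f$, $U$ and $r$, every certificate system leaves infinitely many $C^r$-robustly safe problems without a certificate.
\end{corollary}

\begin{corollary}
\label{cor:poly}
Let $n$, $r$ and $U$ be as above, and let $0<\kappa\leq1$ be rational. No algorithm, given a polynomial vector field on $\R^n$ of arbitrary degree with rational coefficients, a rational ball, and a rational $\delta>0$, distinguishes the problems that are $C^r$-robustly safe with margin $\delta$ from those that are not $C^r$-robustly safe with margin $\kappa\delta$.
\end{corollary}

Unsafety can be confirmed by simulation, so safety is a $\Pi^0_1$ property. Our second result shows that asking for $C^r$-robustness makes the problem harder: it cannot be decided even with an oracle for the halting problem.

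\begin{theorem}
\label{thm:sigma}
The data in Theorem~\ref{thm:main} can be chosen such that, for every $r'\geq r$, the set of closed rational balls $I$ for which $(f,I,U)$ is $C^{r'}$-robustly safe is $\Sigma^0_2$-complete. Hardness already holds for a computable family of problems that are all safe.
\end{theorem}

Section~\ref{sec:prelim} collects some tools. In Section~\ref{sec:machine} we design a linear machine together with tests for its errors, and in Section~\ref{sec:field} we program it and turn it into a vector field. Section~\ref{sec:perturbed} analyzes perturbations of this field, and Section~\ref{sec:proofs} proves the results above. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

We use counter machines~\cite{Minsky}. A configuration is an integer vector $Q$ that lists the counters and the indicators of the control states. One step has the form
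\begin{equation}
\label{eq:counter}
Q\mapsto Q+\sum_j[\ell_j(Q)\geq1]\,V_j
\end{equation}
with finitely many integer linear forms $\ell_j$ and integer vectors $V_j$. Here each $\ell_j$ is the indicator of a state, or such an indicator minus a counter. The halting configurations are fixed points. We allow one \emph{signal counter} that the environment may increment before each step.

Let $W_i$ be the $i$-th recursively enumerable set. We fix a counter machine $\M$ with the following behavior. On input $2i$ it ignores signals, and halts iff the $i$-th Turing machine halts. On input $2i+1$ it enumerates $W_i$ without repetitions. Whenever it finds an element, it halts if the signal counter is non-zero, and it halts in no other case.

The next lemma is a version of Sternberg's theorem~\cite{Sternberg,IY}. We need it uniformly in the perturbation, so we include a proof, which follows Nelson's method~\cite{Nelson}. Consider coordinates $(\xi,\zeta,y,v)\in\R\times\R\times\R^{n-3}\times\R$ and the linear field
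\begin{equation}
\label{eq:saddle}
\Lambda_\beta:\qquad \dot\xi=\xi,\quad \dot\zeta=-(1+\beta)\zeta,\quad \dot y=-\beta y,\quad \dot v=-\nu v .
\end{equation}

\begin{lemma}
\label{lem:normal}
Let $0<|\beta|<\frac1{10}$ and $1<\nu<2$, with $1,\beta,\nu$ linearly independent over $\mathbb{Q}$, and fix a ball. There is an $r$ such that the following holds for all small $\delta$. Let $g$ be a smooth field such that $g-\Lambda_\beta$ has $C^r$-norm at most $\delta$ on $\R^n$. Then, on the ball, a change of coordinates that is $O(\delta)$-close to the identity in $C^2$ transforms $g$ into
\[
\dot\xi=\lambda_1\xi,\quad\dot\zeta=-\lambda_2\zeta,\quad\dot y=Ay+\xi\zeta\,y_0,\quad\dot v=-\lambda_3v,
\]
with coefficients that are $O(\delta)$-close to those of $\Lambda_\beta$.
\end{lemma}

\begin{proof}
Choose an integer $D$ with $(D-2)|\beta|>40$, and let $r=3D+10$. All changes of coordinates below are $O(\delta)$-close to the identity, and nonlinear terms are always cut off outside a large ball.

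Move the equilibrium to the origin and make the linear part block diagonal. It then commutes with $\Lambda_\beta$. So, on polynomial fields of degree at most $2D$, its Lie bracket preserves the span of the monomials that are non-resonant for $\Lambda_\beta$, and it is invertible on this span for small $\delta$. We remove these monomials degree by degree. The monomial $\xi^i\zeta^jy^kv^l$ has weight $(i-j)-(j+|k|)\beta-l\nu$. Hence the only resonant nonlinear term is $\xi\zeta$ in the equation for $y$. We obtain $g=Y_0+R$, where $Y_0$ has the required form and $R$ has zero $2D$-jet.

The stable and unstable subspaces $E^s$, $E^u$ are invariant under $Y_0$. So the stable and unstable manifolds of $g$ agree with them up to order $2D$, and we can straighten these manifolds without changing the $2D$-jet.

Let $R_2$ be the Taylor polynomial of $R$ of degree $D-1$ in the stable variables, and let $R_1=R-R_2$. The derivatives of $R_1$ up to order two are $O(\delta\operatorname{dist}(\cdot,E^u)^{D-2})$. The same holds for $R_2$ and $E^s$. The field $Y_1=Y_0+R_1=g-R_2$ leaves both subspaces invariant. Along its flow, the distance to $E^u$ therefore decays at least like $\ee^{-|\beta|t/2}$.

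Let $\varphi^0$ and $\varphi^1$ be the flows of $Y_0$ and $Y_1$. The $t$-derivative of $\varphi^0_{-t}\circ\varphi^1_t$ is $(D\varphi^0_{-t}\,R_1)\circ\varphi^1_t$. By Gronwall's inequality, its $C^2$-norm on bounded sets is $O(\delta\,\ee^{20t-(D-2)|\beta|t/2})$, which is integrable. So the limit for $t\to\infty$ exists, is $O(\delta)$-close to the identity in $C^2$, and conjugates $Y_1$ to $Y_0$. The same argument in reverse time conjugates $g$ to $Y_1$.
\end{proof}

We also need two elementary facts.

\begin{property}
\label{prop:scalar}
Let $M$ and $P$ be square matrices, with $M$ of rank at least two. If $\lambda P\in\R\,\lambda M$ for a Zariski dense set of linear forms $\lambda$ in an affine hyperplane that misses $0$, then $P\in\R M$.
\end{property}

Indeed, the components of $\lambda P$ and $\lambda M$ satisfy $P_iM_j=P_jM_i$ as polynomials in $\lambda$, and two of the $M_i$ are coprime.

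\begin{property}
\label{prop:log}
Let $\gamma_j$ be finitely many non-constant, pairwise non-proportional affine functions. If $\ell_0+\sum_j\ell_j\log|\gamma_j|$ vanishes on a non-empty open set, with affine $\ell_j$, then all $\ell_j$ are zero.
\end{property}

To see this, restrict to a generic line and continue analytically around the zero of $\gamma_j$.

\section{A Linear Machine with Self-Tests}
\label{sec:machine}

The state of the machine is a vector $x\in\R^m$. Its coordinates, the \emph{registers}, are
\begin{itemize}
\item a unit $u$, a program $\pi$, a probe register $p$, and a transfer register $w$,
\item two \emph{accumulators} $a,b$, and work registers $c,d,h,q'$,
\item the \emph{persistent} registers $\bar\pi,\omega,z,q$.
\end{itemize}
Here $q$ and $q'$ are vectors of the size of a configuration of $\M$. We identify a register with its coordinate form, and write $1_a$ for the unit vector of $a$. A linear form is \emph{dyadic} iff its coefficients lie in $\mathbb{Z}[\frac12]$.

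The machine has $K+1$ nodes, arranged in a cycle. The \emph{control nodes} $1,\dots,K$ have the \emph{gate} $\pi$. The last node, the \emph{probe}, has the gate $p$. Each node is left by a plus edge or a minus edge, according to the sign of its gate. The plus edges of nodes $2$ and $3$ are the \emph{stop exit} and the \emph{unsafe exit}. Every other edge $e$ leads to the next node and applies a matrix $M_e$.

At a control node, the edge of sign $\sigma=\pm1$ first replaces $\pi$ by $4\pi-2\sigma u$. So $\pi/u$ is a stack of signs, coded in base four as in~\cite{SS}. Minus edges do nothing else. Each plus edge then performs one operation:
\begin{itemize}
\item node $1$ performs the \emph{injection} $\pi:=\pi+w$;
\item node $4$ performs the identity, and node $5$ the \emph{reset} $a:=0$;
\item node $6$ exchanges $w$ and $p$, and node $7$ exchanges $a$ and $w$;
\item node $8$ performs the reset $b:=0$;
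\item for each accumulator there are nodes that multiply it by $-1$, $2$, $\frac12$ and $16^K$, and, for each other register, a node that adds that register to it;
\item for each register other than $u,\pi,p,w,a,b$ there is a node that adds $w$ to it;
\item the probe performs $c:=c+d$.
\end{itemize}

A \emph{step} passes one node and one edge. A \emph{round} leads from node $1$ back to node $1$, and a \emph{word} is a sequence of rounds. In this section a word stands for the product of its matrices, whatever the signs of the gates are. The \emph{idle} round has no plus edge. A \emph{basic} round has exactly one, at a control node. A \emph{query} consists of two rounds that exchange $w$ and $p$, the first of which may leave the probe by either edge. If $p<0$, a query thus performs ``if $w>0$ then $c:=c+d$''. It is \emph{positive} iff it takes the plus edge of the probe. Two consecutive edges, other than exits, form an \emph{ordinary pair} iff at least one of them is a minus edge.

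Arithmetic needs some care, because $\pi$ changes at every control node.

\begin{lemma}
\label{lem:arith}
Let $\alpha$ be an accumulator and $\mu$ a dyadic form that does not involve $\alpha$. There is a word of idle rounds and invertible operations on $\alpha$ that adds to $\alpha$ the value that $\mu$ has at the start of the word. Instead, one can also add the value that $\mu$ has after a given subsequent word, provided that the operations of that word do not write to a register occurring in $\mu$.
\end{lemma}

\begin{proof}
To add $\pm2^s$ times a register, scale $\alpha$ by $\pm2^{-s}$, add the register, and scale back. This handles all registers except $\pi$. Over $i$ rounds, $\pi$ is multiplied by $2^{2Ki}$ and changed by a known dyadic multiple of $u$. For fixed $s$ and large $i$, we can multiply $\alpha$ by $2^{2Ki+s}$ in exactly $i$ rounds, using $\lfloor i/2\rfloor$ factors $16^K$, boundedly many factors $2^{\pm1}$, and idle rounds.

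For the first claim, use such a scaling before each addition of $\pi$, and correct the multiple of $u$ at the end. For the second claim, construct the word backwards, use such a scaling after each addition of $\pi$, and correct the multiple of $u$ at the start.
\end{proof}

Let $\A$ be the set of dyadic forms with $a$-coefficient $1$. Let $\B$ be the set of dyadic forms with $a$-coefficient $0$ and with $b$-coefficient $\pm2^s$, $s\in\mathbb{Z}$. We use Lemma~\ref{lem:arith} to fix the following words.
\begin{itemize}
\item For $\lambda\in\A\cup\B$, a \emph{reading} of $\lambda$. It computes $\lambda$ in place in $a$ or $b$, moves it to $w$ by exchanges, and runs a query up to its first arrival at the probe. (The accumulators can be exchanged by additions and sign changes.) Its matrix is invertible, and the final value of $p$ is the initial value of $\lambda$.
\item For $\lambda\in\A\cup\B$, a word $Z_\lambda$ with image $\ker\lambda$. It resets $a$ or $b$, respectively, and fills it such that $\lambda=0$ at the end. The word $Z_a$ is just the reset of $a$. For multiples of $\lambda$ we use the same word.
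\item For $\lambda\in\A$ and $\mu\in\B$, a word $Z_{\lambda,\mu}$ with image $\ker\lambda\cap\ker\mu$. It treats first $b$ and then $a$ in this way.
\end{itemize}

\begin{definition}
A \emph{target} is the idle round, a basic round, or the positive query. A \emph{test} is one of the following sequences of edges:
\begin{enumerate}
\item[(T1)] $Z_\lambda$, followed by the reading of $\lambda$;
\item[(T2)] $Z_{\lambda,\mu}$, followed by the reading of $\lambda$, $\mu$, or $\lambda+\mu$;
\item[(T3)] $Z_{\lambda M}$, then a target with matrix $M$, then the reading of $\lambda$. Here $\lambda\in\A$, and $\lambda M$ has to be $\pm2^s$ times an element of $\A\cup\B$.
\end{enumerate}
\end{definition}

For each target, the forms $\lambda$ allowed in (T3) are Zariski dense in the hyperplane $\lambda(1_a)=1$. Indeed, $M1_a$ is $\pm2^s1_a$, $1_a+1_b$, $1_w$ or $0$. So it suffices to restrict one coefficient of $\lambda$ to a suitable infinite set.

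For a test with edges $e_1,\dots,e_J$ put
\[
X_j=M_{e_{j-1}}\cdots M_{e_1},\qquad \lambda_j=p\,M_{e_J}\cdots M_{e_{j+1}} .
\]
By construction $\lambda_0=0$: the final gate is zero for every initial state. Let $\gamma_j$ be the gate of step $j\leq J$ composed with $X_j$. We call step $j$ \emph{isolated} iff $\gamma_j$ is proportional to no other $\gamma_i$.

Errors in the machine make the final gate non-zero. A \emph{variation} $(P,p')$ consists of a matrix $P_e$ for each $M_e$ and a linear form $p'$, to be added to the gate of the probe. We also consider a matrix $B_k$ for each node $k$. If step $j$ is at node $k_j$, the first-order effects on the final gate are the linear forms
\[
R_0=p'X_{J+1}+\sum_j\lambda_jP_{e_j}X_j,\qquad R_j=\lambda_{j-1}B_{k_j}X_j\quad(1\leq j\leq J).
\]
Linear changes of coordinates at the nodes, and scalar factors, give the \emph{trivial} variations
\[
P_e=H_{k+1}M_e-M_eH_k+s_eM_e,\qquad p'=-pH_{K+1}+sp,
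\]
where $e$ leaves node $k$ and $H_{K+2}=H_1$. They have $R_0=0$. The tests notice everything else:

\begin{lemma}
\label{lem:rigid}
There are a finite set $\Tests$ of tests and a constant $C$ such that:
\begin{enumerate}
\item[(a)] Every variation orthogonal to the trivial ones has norm at most $C\max_{\Tests}\Norm{R_0}$.
\item[(b)] If all $B_k$ have trace zero, then $\Norm{B_k}\leq C\max\Norm{R_j}$, where the maximum ranges over the isolated steps of the tests in $\Tests$.
\item[(c)] For each ordinary pair, the forms $\lambda_j$ at the places in $\Tests$ where $(e_{j-1},e_j)$ is this pair span all linear forms.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim says that a family of linear maps on a finite-dimensional space has trivial common kernel. So it suffices to prove this for the set of all tests.

(a) The argument is an infinitesimal form of the fundamental theorem of projective geometry. Assume $R_0=0$ for all tests. We show that the variation is trivial. Write $M'$ for the first-order change in the matrix of a word $M$. Write $\lambda'$ for the first-order change in the form computed by the reading of $\lambda$, and extend this by scaling to multiples of elements of $\A$.

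A word $Z$ followed by the reading of $\lambda$ has $R_0=\lambda'Z+\lambda Z'$. Comparing tests that begin with the same $Z$ eliminates $Z'$. From (T1) and (T3), and from (T2), we get
\begin{align}
\lambda'M+\lambda M'-(\lambda M)'&\in\R\,\lambda M,\label{eq:target}\\
(\lambda+\mu)'-\lambda'-\mu'&\in\R\lambda+\R\mu\qquad(\lambda\in\A,\ \mu\in\B).\label{eq:sum}
\end{align}
These relations only involve $\lambda'$ modulo $\lambda$. So we may normalize $\lambda'(1_a)=0$ for $\lambda\in\A$. Adding a trivial variation changes $\lambda'$ by $-\lambda H_1$, modulo $\lambda$.

Evaluating test (T1) for $\lambda=a$ at $1_a$ gives $aZ_a'1_a=0$. Hence $Z_a'1_a=Z_ax_0$ for some vector $x_0$. Every $\mu\in\B$ equals $\lambda Z_a$ for some $\lambda\in\A$, and evaluating (\ref{eq:target}) at $1_a$ gives $\mu'(1_a)=\mu(x_0)$. After adding a trivial variation with $H_11_a=x_0$, we have $\mu'(1_a)=0$ for all $\mu\in\B$.

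Now (\ref{eq:sum}) shows that $\Delta_\mu(\lambda):=(\lambda+\mu)'-\lambda'$ lies in $\mu'+\R\mu$. For linearly independent $\mu,\kappa\in\B$,
\[
\Delta_\mu(\lambda+\kappa)-\Delta_\mu(\lambda)=\Delta_\kappa(\lambda+\mu)-\Delta_\kappa(\lambda)\in\R\mu\cap\R\kappa=\{0\}.
\]
For fixed $\mu$, these $\kappa$ generate the group $\A-a$. So $\Delta_\mu$ is constant. Therefore $\lambda'-a'$ is additive in $\lambda-a$, and $\lambda'=\lambda H$ on $\A$ for a matrix $H$ with $H1_a=0$. After adding another trivial variation, $\lambda'=0$ on $\A$, and $\mu'\in\R\mu$ on $\B$.

By (\ref{eq:target}) and Property~\ref{prop:scalar}, $M'\in\R M$ for every target. The minus edges are invertible, so we can choose $H_2,\dots,H_{K+1}$ to make $P_e=0$ on the minus edges of all control nodes. The idle round, the basic rounds and the positive query then give, in turn, $P_e\in\R M_e$ for all the other edges. Finally, the reading of $a$ gives $p'\in\R p$.

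(b) After $i$ control steps with signs $\sigma_1,\dots,\sigma_i$, the gate $\pi$ is proportional to $\pi-\sum_{l\leq i}2\sigma_l4^{-l}u$, plus possibly a multiple of $w$. These sums are pairwise different. At the probe, $\gamma_j$ is $p$ or $w$. So all control steps are isolated, and so is the first probe step of a positive query that serves as target.

Hence every node $k$ has an isolated step $j$ inside an invertible target. There $\lambda_{j-1}=\lambda G$ for a fixed invertible $G$, and $X_j$ has image $\ker\lambda G$. So $R_j=0$ means $\lambda GB_k\in\R\,\lambda G$. By Property~\ref{prop:scalar}, $B_k$ is scalar, and hence zero.

(c) Every ordinary pair occurs in tests (T3) such that its second edge lies in the target and the rest of the target has an invertible matrix $G$. Then $\lambda_j=\lambda G$.
\end{proof}

The machine can only observe signs, and not sizes. We will therefore let each reset write the tiny value $cd$ instead of $0$, and check that the final gate has the resulting sign. Like a perceptron facing the exclusive or~\cite{MP}, an error that is affine in $c$ and $d$ cannot imitate this sign pattern.

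For $t\in\Tests$, let $D_t$ be the convex set of states with the following properties:
\begin{itemize}
\item $u=1$ and $p<0$;
\item $0<w<\frac1{10}$ if the target is the positive query, and $-\frac1{10}<w<0$ otherwise;
\item $|\pi|\leq0.7$ after the test and the rest of its final query.
\end{itemize}
Going backwards over a control edge maps $\pi$ to $(\pi+2\sigma)/4$ or $(\pi+2\sigma-w)/4$. Hence on $D_t$ each $\gamma_j$ has the sign of $e_j$, and $0.3\leq|\pi|\leq0.7$ at all control nodes of the test. Let $\F_t$ be the finite-dimensional space of functions $\ell_0+\sum_j\ell_j\log|\gamma_j|$ on $D_t$, where the $\ell_j$ are linear forms. We fix a norm on it.

Let $j$ be the first index with $\lambda_j\neq0$. Then $\lambda_jM_{e_j}=0$. So $e_j$ resets an accumulator $\alpha$, and $\lambda_j=\kappa_t\alpha$ with $\kappa_t\neq0$. Up to this step, $c$ and $d$ are unchanged. The \emph{expected sign} $\sigma_t(x)$ is the sign of $\kappa_tcd$ at the initial state $x$.

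A \emph{filler} is an infinite sequence of rounds each of which is idle or negates $a$. If $\sigma_1,\sigma_2,\dots$ are the signs of its control edges, its \emph{code} is $\sum_i2\sigma_i4^{-i}$. A \emph{sample} is a state in $D_t$ such that all registers other than $\pi$ are dyadic, $cd(d+w)\neq0$, and the value of $\pi$ after the final query is the code of a filler.

\begin{lemma}
\label{lem:samples}
For each $t\in\Tests$ there are a finite set $S_t$ of samples and a constant $C$ such that
\[
\Norm{F}\leq C\max_{x\in S_t}\bigl(-\sigma_t(x)F(x)\bigr)\qquad\text{for all }F\in\F_t .
\]
In particular, both expected signs occur in $S_t$.
\end{lemma}

\begin{proof}
Assume $\sigma_tF\geq0$ at all samples. The $\gamma_j$ depend only on $u,\pi,p,w$. So $F$ is affine in $(c,d)$ when the other registers are fixed. An affine function that weakly has the sign of $\pm cd$ vanishes on both axes, and hence everywhere. There are infinitely many codes of fillers and $F$ is analytic, so $F=0$. Thus every $F$ of norm one has $\sigma_tF<0$ at some sample. The claim follows from compactness of the unit sphere. For the last sentence, take $F=\pm1$.
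\end{proof}

\section{The Program and the Vector Field}
\label{sec:field}

We now fix a small power $\theta$ of $\frac12$. It depends only on the tests and samples, in a way specified in the proof of Lemma~\ref{lem:detect}.

By Lemma~\ref{lem:arith}, we can load a dyadic form that does not involve $a$ into $w$: reset $a$, add the form, and exchange $a$ and $w$. We can then add it to another register, or overwrite that register by adding the difference. To overwrite $p$ we use the exchange. None of this changes $b$.

The program is a periodic sequence of rounds. Its only branches at control nodes are the two exits, which we trigger by injections. Suppose that $\pi$ codes the intended sequence, so that $-0.7u\leq\pi\leq-0.3u$ at nodes $2$ and $3$. Injecting $w=0$ then has no effect, an additional $w\geq u$ leads to the stop exit, and an additional $w=u/4$ leads to the unsafe exit. Suppose also that $c$ and $d\neq0$ are known dyadic multiples of $u$ before a query. Then we can \emph{demand} an outcome of the query: we inject a suitable multiple of the difference between $c$ and its expected value, so that the other outcome leads to the stop exit.

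One \emph{period} of the program is the following.
\begin{enumerate}
\item Run a query and demand the outcome plus. Here $c=u$ and $d=-u$.
\item Inject $h/4$.
\item Set $c:=0$ and $d:=z$. Move $b$ to $w$ by exchanges, run a query, and add $c$ to the signal counter in $q$.
\item For each $t\in\Tests$ and $x\in S_t$, do the following. Add the components of $ux$ to the persistent registers, and set all other registers except $u$ and $\pi$ to the components of $ux$. Run the test and complete its query. Run enough rounds of the filler of $x$ to make $\pi/u$, at the start of the test, $\theta$-close to its value in $x$. Demand the outcome $\sigma_t(x)$. Subtract from the persistent registers the known multiples of $u$ that were added before or during the test.
\item For each $j$ in (\ref{eq:counter}), query $w=\ell_j(q)-z/2$ with $c=0$ and $d=z$, and collect the vectors $cV_j$ in $q'$, starting from $q'=0$. Then add $q'$ to $q$.
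\item Query $w=q_{\mathrm{halt}}-z/2$ with $c=0$ and $d=u$, and set $h:=c$.
\item Divide $q$ and $z$ by $2$, and $\omega$ by $4$. Set $q':=0$, $c:=u$, $d:=-u$ and $p:=-u$. Using Lemma~\ref{lem:arith}, inject the value that makes $\pi=\bar\pi/\theta$ at the next checkpoint (defined below). Set $w:=0$.
\item Reset $b$. Run the \emph{source round}, which has plus edges at nodes $4$ and~$5$. Set $a:=\omega-a$, and exchange $a$ and $w$.
\end{enumerate}
The two plus edges of the source round form the only pair in the program that is not ordinary. For the matrices $M_e$, this round is just a reset of $a$. In the differential equation it will also write a power of the current scale into $a$, which item~1 then compares with the clock $\omega$.

The \emph{checkpoint} is the first arrival at the probe in item~1. From now on, periods run from one checkpoint to the next, and $T$ is their number of steps. Write $X(\bar\pi,\omega,z,q,h)$ for the state that has the given registers and
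\[
u=c=1,\quad d=w=-1,\quad p=\omega,\quad\pi=\bar\pi/\theta,\quad a=b=0,\quad q'=0 .
\]
Since all assignments are exact linear identities, we have:

\begin{property}
\label{prop:ideal}
Fix the outcomes of the queries in a period that takes no exit. The product of its matrices maps \emph{every} state with $u=1$ to
\[
X\bigl(\bar\pi,\ \omega/4,\ z/2,\ (q+z\Delta)/2,\ h^+\bigr).
\]
Here $\Delta$ is the sum of the increments selected in items~3 and~5, and $h^+\in\{0,1\}$ is the outcome of item~6.
\end{property}

Let $\pi_*=\sum_{i\geq1}4^{-i}(2\sigma_i-w_i)$, where $\sigma_i$ is the periodic sequence of signs at the control nodes, starting at the checkpoint. The number $w_i$ is the sample value of $w$ if step $i$ is the injection in the target of a test, and $0$ otherwise. Then $\pi_*$ is rational.

A \emph{reference run} starts at $X(\theta\pi_*,0,0,0,h)$ with $h\in\{0,1\}$, and follows the gates up to an exit or to the next checkpoint. At a zero gate it may take either edge. There are finitely many reference runs. They follow the program, and the injection in item~7 is zero along them. Their gates are zero exactly in the queries of items~1, 3, 5 and~6 and at the ends of the tests. We call these steps \emph{undecided}.

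We now realize the machine as a heteroclinic network. Realizing graphs by such networks is a known technique~\cite{AP}. Fix a computable irrational $\nu\in(1.49,1.51)$. Then fix a computable $\beta>0$, small in terms of $\nu$, the tests, $\theta$ and $T$, such that $1,\beta,\nu$ are linearly independent over $\mathbb{Q}$. Put $\beta_k=\beta$ at control nodes and $\beta_k=-\beta/2$ at the probe. Let $n=m+2$, and let $r$ be large enough for Lemma~\ref{lem:normal} with both values of $\beta_k$.

For each node $k$ take a copy of the box $|\xi|,|\zeta|,\Norm{y}\leq1$, $|v|\leq2$, with the field $\Lambda_{\beta_k}$ on a neighborhood. Place the boxes disjointly in $\R^n$ by rational translations. The state of the machine is $x=(\xi\zeta,y)$, where $\xi\zeta$ is the gate and $y$ lists the other registers. By (\ref{eq:saddle}), $\dot x=-\beta_kx$. We use $(x,v)$ as coordinates on the \emph{entry} $\zeta=1$ and on the faces $\xi=\pm1$. A solution that enters at $(x,v)$ with gate $\xi\neq0$ leaves through the face given by the sign of $\xi$, at
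\[
\bigl(|\xi|^{\beta_k}x,\ |\xi|^\nu v\bigr).
\]
So control nodes shrink the state, and the probe enlarges it.

For each edge $e$ other than the exits, connect a small disc around the center of its face to the next entry by a flow tube with transition map
\[
(x,v)\mapsto(M_ex,\ v_e\pm v),
\]
where $v_e=1$ for plus edges and $v_e=0$ for minus edges. If $e$ resets $\alpha$, the new value of $\alpha$ is instead $v+cd$, and the new value of $v$ is $v_e\pm\alpha$. All these maps are local diffeomorphisms, and we choose the signs to match the orientations. Two tubes into the same entry end near different values of $v$. As $n\geq3$, the tubes can be laid disjointly, and the prescribed maps are obtained by suspending isotopies.

The tube of the stop exit ends in a small trapping ball around a sink. All solutions in the tube of the unsafe exit cross an open rational ball $U_0$ that lies away from the rest of the construction. Extend the field with compact support, and let $U$ be the union of $U_0$ and the exterior of a large ball.

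A solution may wait at the probe for a long time, so we have to limit the growth of $y$ there. Consider the finitely many unit vectors $\hat y$ in the direction of $y$ at an undecided step of a reference run. Choose a smooth field $Y$ that equals $\beta y/2$ for $\Norm{y}\leq2$ and is tangent to the rays through all $\hat y$, such that the solution from each $\hat y$ converges to a hyperbolic sink at $4\hat y$. For a small rational $\rho>0$, we use $\dot y=\rho Y(y/\rho)$ in the part of the probe box where $\max(|\xi|,|\zeta|,|v|)\leq\frac14$. We keep the linear field where this maximum is at least $\frac12$ or $\Norm{y}\geq\frac12$, and interpolate by convex combinations, without cutting off in $y$ for $\Norm{y}\leq\frac14$.

This defines $f$. It is assembled from finitely many explicit maps and bump functions, so it can be taken computable. For Theorem~\ref{thm:sigma} we also need fields $f_\eta$, $\eta\geq0$. They differ from $f$ only in that the transition map of the reset of $a$ also adds $\eta v$ to $b$. They depend continuously on $\eta$ in $C^\infty$, and $f_0=f$.

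Finally, let $N$ be an input of $\M$, with initial configuration $Q_0$. For a large constant $N_0$, put
\[
z_0=2^{-N-N_0},\qquad\omega_0=z_0^2,\qquad u_0=z_0^6,\qquad\delta_N=u_0^4 .
\]
Let $I_N$ be the closed ball of radius $\delta_N$ around the point of the probe entry with $v=0$ and
\[
x=u_0\bigl(X(\theta\pi_*,\omega_0,z_0,z_0Q_0,0)-u_01_b\bigr).
\]
The constants are chosen in the order $\theta,\nu,\beta,r,\rho,N_0$. Below, $O$-constants do not depend on $\rho$, $N_0$, $N$, the perturbation, or time. By $o(1)$ we denote a quantity that becomes uniformly small when $\rho$ is small and $N_0$ is then large.

\section{Perturbed Solutions}
\label{sec:perturbed}

In this section we fix $N$, put $\delta=\delta_N$, and consider a solution from $I_N$ of a field $g$ with $\Norm{g-f}_r\leq\delta$.

In each box, apply Lemma~\ref{lem:normal} to the sum of $\Lambda_{\beta_k}$ and a cut-off of $g-f$. At the probe, this describes $g$ as long as $\Norm{y}\leq2\rho$. We define the entries, the faces and $x=(\xi\zeta,y)$ in the new coordinates. Then $x$ still satisfies a linear equation. With $\tau=-\log|\xi|$ taken at the entry, the passage through the box is exactly
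\[
(x,v)\mapsto\bigl(|\xi|^{\tilde\beta_k}\ee^{\tau B_k}x,\ |\xi|^{\nu_k}v\bigr).
\]
Here $B_k$ has trace zero, and $B_k$, $\tilde\beta_k-\beta_k$ and $\nu_k-\nu$ are $O(\delta)$.

The transition maps change by $O(\delta)$ in $C^2$. The trivial variations are the tangent space of the changes of coordinates and scalar factors. So, by the implicit function theorem, we can change the coordinates $x$ at each node linearly, by $O(\delta)$, to achieve the following. The linear part in $x$ of each transition is $s_e(M_e+P_e)$, the gate of the probe is a positive multiple of $p+p'$, and the variation $(P,p')$ is orthogonal to the trivial ones. The quantities $P$, $p'$ and $s_e-1$ are $O(\delta)$, and the gate of a control node is $\pi+O(\delta\Norm{x})$.

Let $(o_e,\tilde v_e)$ be the image of $(0,0)$ under the transition of $e$. Consider a step along $e$, preceded by $e'$, with $\Norm{x}=O(u)$ and $v=\tilde v_{e'}+O(u)$. Taylor's formula gives the next state as
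\begin{equation}
\label{eq:step}
x^+=s_e(M_e+P_e)\,x^{\mathrm{out}}+o_e+l_{e'e}|\xi|^{\nu_k}+O\bigl(\Norm{x^{\mathrm{out}}}^2+u^2\bigr),
\end{equation}
where $x^{\mathrm{out}}=|\xi|^{\tilde\beta_k}\ee^{\tau B_k}x$. The vector $l_{e'e}$ is $\tilde v_{e'}$ times the derivative of $x^+$ with respect to $v$ in the transition. It is $O(\delta)$ for ordinary pairs, and $1_a+O(\delta)$ for the pair in the source round. Also $o_e=O(\delta)$.

We call $L=-\log u$ the \emph{level}, and $x/u$ the \emph{normalized state}. Let $\varepsilon$ be the norm of $(P,p',B)$. Let $L_*\leq\infty$ be maximal such that
\begin{equation}
\label{eq:capacity}
\varepsilon\leq\ee^{-3L_*/4},\qquad\Norm{o_e}\leq\ee^{-7L_*/4},\qquad\Norm{l_{e'e}}\leq\ee^{-L_*/4}
\end{equation}
for all edges other than the exits and all ordinary pairs. With $L_0=-\log u_0$, our choice of $\delta$ gives $L_*\geq2L_0$. We will show that the machine is reliable below level $L_*$, and that it never gets to this level. A passage of the probe box is \emph{long} iff $\Norm{y}$ reaches $\rho$ during it.

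\begin{lemma}
\label{lem:step}
Suppose that the solution enters a box with $u=O(\rho)$, $L<L_*$ and $v=\tilde v_{e'}+O(u)$, and that its normalized state has distance $D=o(1)$ from the state of a reference run at this step. At the probe, suppose also $\Norm{x}\leq\rho^{1+2\beta}$. Then the solution takes an edge of a reference run, or stays in the probe box forever. If it reaches the next entry, then $u^+=O(\rho)$, $v^+=\tilde v_e+O(u^+)$ and $L^+\leq(1+2\beta)L$. Moreover:
\begin{enumerate}
\item[(a)] If the step is not undecided, then the passage is not long, and $L^+=(1+\tilde\beta_k)L+O(1)$.
\item[(b)] If the passage is not long, then $x^+/u^+=M_ex/u+O(\max(u,u^+)^{2/3})$. At node $5$ of the source round there is an additional term $\chi\,(1_a+O(\delta))$, with $u^{0.52}\leq\chi\leq u^{0.48}$.
\item[(c)] If the passage is long, then $u^+$ is of exact order $\rho$, and $x^+/u^+=M_ex/u+O(D+\rho^{2/3})$.
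\end{enumerate}
\end{lemma}

\begin{proof}
If the step is not undecided, the gate has the same sign as in the reference run, and $\tau=L+O(1)$. At the probe, $\Norm{y}$ then stays below $O(\Norm{x}^{1-\beta})<\rho$. At an undecided step, $\Norm{y}$ grows at a rate between $0.4\beta$ and $0.6\beta$. So it takes time $O(L)$ until the solution leaves the box or $\Norm{y}=\rho$. In all cases, (\ref{eq:capacity}) shows that during this time $B_k$ changes the direction of $x$ by $O(Lu^{3/4})$.

If the passage is not long, then $\Norm{x^{\mathrm{out}}}\geq u^{1+3\beta/2}$. Relative to this, the terms with $P_e$, $o_e$ and an ordinary $l_{e'e}$ in (\ref{eq:step}) are $O(u^{0.7})$, by (\ref{eq:capacity}). In the source round, $\chi=|\xi|^{\nu_k}/u^+=u^{\nu-1-\beta+o(1)}$. This proves (a), (b), and the general claims in this case.

In a long passage, it takes time at least $3\log(1/\rho)$ to reach $\Norm{y}=\rho$. From then on we use the original coordinates. We have $\zeta,v=O(\rho^2)$, and $y/\rho$ is within $O(D+\rho^{2/3})$ of one of the vectors $\hat y$. The solution of $Y$ from $\hat y$ converges to a hyperbolic sink, and the error in the equation for $y/\rho$ is $O(\delta/\rho)$. So $y/\rho$ stays within $O(D+\rho^{2/3})$ of the segment from $\hat y$ to $4\hat y$, for as long as $|\xi|\leq\frac14$. Afterwards the solution leaves the box in bounded time, along a field that is tangent to the ray up to $O(\delta)$. The gate register is then $O(\rho^2)$, and the reference run has gate zero. This proves (c), and the remaining general claims.
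\end{proof}

The extra assumption at the probe holds automatically. It holds at the start, and between two visits to the probe the $K$ control nodes take $u=O(\rho)$ to $O(\rho^{1+3\beta})$.

Long waits at the probe enlarge the state, and with it the nonlinear errors. The next lemma shows that the comparison with the clock notices any such loss of precision. We say that the solution \emph{receives a signal} when the query of item~3 is positive. Let $Q_i$ be the configuration of $\M$ after $i$ steps on input $N$, with these signals.

\begin{lemma}
\label{lem:period}
As long as the level stays below $L_*$, the solution follows a reference run in every period, unless it stays in the probe box forever. Its normalized state is within $o(1)$ of that run. If it leaves the checkpoint after $i$ periods by the plus edge, then it takes the unsafe exit in the following item~2 iff $Q_i$ is a halting configuration.
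\end{lemma}

\begin{proof}
All registers in this proof are normalized. An index $i$ denotes the value at the checkpoint after $i$ periods. For $i=0$, these values agree with those in the definition of $I_N$ up to $O(u_0^3)$. We prove by induction that, at every checkpoint left by the plus edge, the state is within $\rho$ of the start of a reference run, and that all earlier queries of items~5 and~6 had the outcomes prescribed by $\M$.

Consider the period that starts at such a checkpoint, and let $\bar u$ be the largest value of $u$ at an entry during it. By Lemma~\ref{lem:step}, the solution stays within $O(\rho^{2/3})$ of a reference run up to the source round. A long passage can only occur before that round, and it makes $\bar u$ of order $\rho$. So every step has error $O(\bar u^{2/3})$, apart from the source term.

The part $\chi1_a$ of the source term is negated and moved through $w$ to $p$. Hence the state at the next checkpoint is the one given by Property~\ref{prop:ideal}, minus $\chi1_p$, with an error of size
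\[
E=O(\bar u^{2/3}+\delta\chi).
\]
Levels grow by a factor of at most $1+2\beta$ per step. After the source round, they also shrink by a factor of at least $1-\beta$ per step. So the level in the source round is at most $-1.01\log\bar u$. Therefore $\chi\geq\bar u^{0.53}$, and $E=o(\chi)$.

The gate at the next checkpoint has the sign of $\omega_i/4-\chi+O(E)$. If the solution takes the minus edge, it follows a reference run to the stop exit, since it is still $o(1)$-close to that run. Assume that it takes the plus edge. Then the gate is non-negative up to an error $O(\bar u^{2/3})$, as follows. If the passage is not long, the gate is positive. If it is long, the state grows from size $O(u)\leq\rho^{1+2\beta}$ to size $\rho$ at rate at most $0.6\beta$, while $\xi$ grows at a rate close to $1$ and stays in $[-1,1]$. So $|\xi|\leq(\Norm{x}/\rho)^{1.6/\beta}\leq\Norm{x}^{3}$ at the entry.

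It follows that $\chi\leq\omega_i/2$ and $E=o(\omega_i)$. Therefore $\omega_i/5\leq\omega_{i+1}\leq\omega_i/3$, and
\[
z_{i+1}=\frac{z_i}2+O(\omega_i),\qquad q_{i+1}=\frac{q_i+z_i\Delta_i}2+O(\omega_i),\qquad\bar\pi_{i+1}=\bar\pi_i+O(\omega_i).
\]
The same relations hold for all earlier periods. We have $\omega_i=O(3^{-i}z_0^2)$ and $\Norm{Q_i}=O(N+i+1)$. Summing the errors gives
\begin{gather*}
z_i=2^{-i}z_0\bigl(1+O(z_0)\bigr),\qquad q_i=z_i\bigl(Q_i+O((N+1)z_0)\bigr),\\
\bar\pi_i=\theta\pi_*+O(z_0^2).
\end{gather*}
Here $(N+1)z_0=o(1)$ and $E=o(z_i)$. So the gates in items~5 and~6 of this period were within $o(z_i)$ of their exact values, which have modulus at least $z_i/2$. They thus had the right signs. The passages were not long, since $z_i\gg\bar u^{2/3}$, while a long passage needs $|\xi|\leq\Norm{x}^3$. Hence $\Delta_i=Q_{i+1}-Q_i$, the estimates extend to $i+1$, and $h$ is close to $1$ iff $Q_{i+1}$ is halting. For large $N_0$, the new state is within $\rho$ of the start of a reference run.
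\end{proof}

It remains to show that the tests work. If the level approached $L_*$, some error would be much larger than the term $cd$ that is meant to determine the outcomes. Different errors grow at different rates with the level. So on some range of levels one kind of error dominates. An additive error gives the same outcome on all samples, and a linear error cannot produce the expected sign pattern.

\begin{lemma}
\label{lem:detect}
The level at an entry never reaches $L_*$.
\end{lemma}

\begin{proof}
Assume that it does, and consider the solution up to the first such entry. A step raises the level by at most $2\beta L_*$. Let $l\in[0.96L_*,L_*]$, and look at the last period that is completed by the time the level first reaches $l$. Since $L_0\leq L_*/2$, we obtain:
\begin{quote}
$(*)$\quad There is a period in which all tests, on all samples, run at levels in $[l-4T\beta L_*,\,l]$ and have their expected outcomes.
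\end{quote}
These levels are at least $0.95L_*$.

Consider one such run of a test $t$ on a sample $x$, starting at level $L$. Its normalized initial state is $\tilde x=x+O(\theta)$. Let $\xi_j$ be the gate of step $j$, and $\tau_j=-\log|\xi_j|$. Put $u_1=\ee^{-L}$ and $u_{j+1}=s_{e_j}|\xi_j|^{\tilde\beta_{k_j}}u_j$. With $A_j=\prod_{i<j}(1+\tilde\beta_{k_i})$, induction on $j$ gives
\begin{equation}
\label{eq:times}
-\log u_j=A_jL+O(\theta),\qquad\tau_j=A_jL-\log|\gamma_j(x)|+O(\theta).
\end{equation}
In this proof, the constants in $O(\theta)$ and the constants $C$ depend only on the tests and samples. This is possible because $\beta$, $\delta$ and the $o(1)$ of Lemma~\ref{lem:period} are all smaller than $\theta$. All tests start at node $1$, so $k_j$ and $A_j$ do not depend on the test.

Now divide (\ref{eq:step}) by $u_{j+1}$ and multiply out along the test. The term without errors vanishes, because $\lambda_0=0$. Each error term is $O(u_1^{0.7})$, so products of two of them are negligible. Up to a positive factor, the final gate is
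\begin{equation}
\label{eq:gate}
R_0(\tilde x)+\sum_j\tau_jR_j(\tilde x)+\sum_j\frac{\lambda_j(o_{e_j})}{u_{j+1}}+\sum_j\frac{\lambda_j(l_{e_{j-1}e_j})\,|\xi_j|^{\nu_{k_j}}}{u_{j+1}}+O(\ee^{-0.9L_*}).
\end{equation}
As in the previous proof, a long passage at the final probe implies $|\xi|\leq\Norm{x}^3$, which is absorbed by the last term. So the expected outcome implies that $\sigma_t(x)$ times an expression of the form (\ref{eq:gate}) is non-negative.

Define
\[
F_{t,L}=R_0+\sum_j\bigl(A_jL-\log|\gamma_j|\bigr)R_j\in\F_t,\qquad\Norm{F_L}=\max_{t\in\Tests}\Norm{F_{t,L}} .
\]
By Property~\ref{prop:log}, the form $R_j$ of an isolated step is a linear function of $F_{t,L}$. So Lemma~\ref{lem:rigid}(b) gives $\Norm{B_k}\leq C\Norm{F_L}$. Then $\Norm{R_0+L\sum_jA_jR_j}\leq C\Norm{F_L}$, too. With Lemma~\ref{lem:rigid}(a), this yields
\begin{equation}
\label{eq:size}
\varepsilon/(CL)\leq\Norm{F_L}\leq CL\varepsilon .
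\end{equation}
With (\ref{eq:times}), it shows that the first two terms of (\ref{eq:gate}) differ from $F_{t,L}(x)$ by at most $C\theta\Norm{F_L}$.

Up to $O(\log L_*)$, the logarithms of the largest terms of each kind in (\ref{eq:gate}) are the following affine functions of $L$:
\begin{align*}
\phi_0(L)&=\log\varepsilon,\\
\phi_j(L)&=\log\max_t|\lambda_j(o_{e_j})|+A_{j+1}L,\\
\psi_j(L)&=\log\max_t|\lambda_j(l_{e_{j-1}e_j})|+(A_{j+1}-\nu_{k_j}A_j)L .
\end{align*}
We omit those that are $-\infty$. One of the inequalities (\ref{eq:capacity}) is an equality. So, by Lemma~\ref{lem:rigid}(c), the maximum of these functions is at least $-0.8L_*$ on $[0.96L_*,L_*]$.

Their slopes are well separated. Indeed, $A_j=1+\beta n_j+O(\beta^2)$, where $n_j$ increases by $1$ at a control node and decreases by $\frac12$ at the probe. The $n_j$ are pairwise different rationals. The slope of $\psi_j$ is $1-\nu+\beta(n_{j+1}-\nu n_j)+O(\beta^2)$, and $\nu$ is irrational. The constants here depend only on the length of the tests. So for small $\beta$, any two slopes differ by at least a fixed multiple of $\beta$.

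The maximum of the functions is convex and has boundedly many affine pieces. Let $\Gamma$ be the middle third of the longest piece in $[0.96L_*,L_*]$. Its length is at least $L_*/C$. On $\Gamma$, one function exceeds all others by a fixed positive multiple of $\beta L_*$. Since $\beta$ is small, $(*)$ provides a period whose test levels lie in the first fifth of $\Gamma$, and another one for the last fifth. There are two cases.
\begin{itemize}
\item The largest function is $\phi_j$ with $j\geq1$, or $\psi_j$. Take a test that attains the maximum in its definition. For every sample of this test, the corresponding term dominates (\ref{eq:gate}). Its sign does not depend on the sample. This is impossible, since both expected signs occur.
\item The largest function is $\phi_0$. Let $\Phi=\max_{L\in\Gamma}\Norm{F_L}$, which is positive. By (\ref{eq:size}), the last three terms of (\ref{eq:gate}) are $o(\Phi)$. So for each test and sample,
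\[
\sigma_t(x)F_{t,L}(x)\geq-C\theta\Phi
\]
holds at a level in the first fifth of $\Gamma$, and at a level in the last fifth. The left side is affine in $L$, so the inequality holds on the middle three fifths. There, Lemma~\ref{lem:samples} gives $\Norm{F_L}\leq C'\theta\Phi$, where $C'$ depends only on the tests and samples. Since $F_{t,L}$ is affine in $L$, we get $\Phi\leq2C'\theta\Phi$. We choose $\theta<1/(2C')$, which makes this impossible.\qedhere
\end{itemize}
\end{proof}

The boxes, the tubes between them and the stop exit do not meet $U$. Lemmas~\ref{lem:period} and~\ref{lem:detect} therefore give:

\begin{property}
\label{prop:sound}
If $\Norm{g-f}_r\leq\delta_N$ and a solution of $g$ from $I_N$ enters $U$, then $\M$ halts on input $N$ with the signals that this solution receives.
\end{property}

\section{Proofs of the Theorems}
\label{sec:proofs}

We still have to check that the unperturbed machine does not switch itself off. We call a solution \emph{regular} iff it has no zero gate and no long passage, and does not take the stop exit. By Lemma~\ref{lem:period}, a regular solution enters $U$ if $\M$ halts with its signals.

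\begin{lemma}
\label{lem:nominal}
Every solution of $f$ from $I_N$ is regular and never receives a signal. Moreover, there are arbitrarily small $\eta>0$ such that the solution of $f_\eta$ from the center of $I_N$ is regular, and enters $U$ or receives a signal.
\end{lemma}

\begin{proof}
For $f_\eta$ with small $\eta\geq0$, we can use the original coordinates in Section~\ref{sec:perturbed}. All errors in (\ref{eq:capacity}) vanish, so $L_*=\infty$.

We show step by step that $|\xi|\geq u^3$ at every undecided step. As long as this holds, the probe multiplies the level by at least $1-2\beta$, no passage is long, and each round multiplies the level by at least $1+\beta$. So the levels after $i$ periods are at least $(1-2\beta)(1+\beta)^iL_0$. On the other hand, the normalized clock is at least $\frac125^{-i}\ee^{-L_0/3}$. For large $N_0$ we get $u^{0.48}=o(\omega_i)$. Hence $\chi$ and $E$ are $o(\omega_i)$. So the query of item~1 is positive, and the normalized gates of items~1, 5 and~6 have modulus at least $u$.

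In a test, the final gate is exactly a linear combination of the terms $v+cd$ and $\eta v$ written by the resets. Each reset is preceded by a minus edge. So $v=O(u^{1.4})$ at the entry of its node, and $v=O(u^{2.8})$ on leaving, which is negligible. The normalized contribution of a reset of $\alpha$ at step $j$ is thus $\lambda_j(1_\alpha)\,cd\,u_{j+1}(1+o(1))$, with the sample values of $c$ and $d$. From one reset to a later one, the scale shrinks by a factor $o(1)$. So the first non-zero contribution dominates. The gate therefore has the expected sign, and modulus at least $u^3$.

Finally, consider item~3. In the first period its normalized gate is $-u_0(1+o(1))$. Later it is $-u'(1+o(1))+\eta\chi$, where $u'$ is the value of $u$ after the reset of $b$ in the preceding item~8. For $\eta=0$ it is negative and large enough. This proves the first claim.

For $\eta>0$, let $\Theta_i=\eta\chi/u'$ be the ratio at the end of the $i$-th period. The induction continues as long as $\Theta_i\notin(\frac12,2)$, and $\Theta_i\geq2$ produces a signal. Up to bounded factors, $\chi/u'$ is a fixed power of $u'$ with exponent below $-0.4$. Hence $\Theta_{i+1}\geq4\Theta_i$ while the induction continues.

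Fix a small $\eta_0>0$. If the solution for $\eta_0$ takes the unsafe exit while all ratios are below $\frac12$, we are done. Otherwise, let $i$ be the first index with $\Theta_i\geq\frac12$. Now increase $\eta$ from $0$. As long as the ratios of the first $i$ periods are at most $\frac12$, all gates in these periods are bounded away from zero. So the solution keeps its sequence of edges and depends continuously on $\eta$. Hence for some $\eta\in(0,\eta_0]$, one ratio equals $\frac12$ and the earlier ones are smaller. All later ratios are then at least $2$. This $\eta$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the $i$-th Turing machine take $I_{2i}$ and $\delta_{2i}$. If the machine halts, the problem is not safe, by Lemma~\ref{lem:nominal}. If it does not halt, then $\M$ does not halt on input $2i$ for any signals, and Property~\ref{prop:sound} applies.
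\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
The set of $i$ for which $I_{2i}$ has a certificate is recursively enumerable, and contains only non-halting machines. The set of all non-halting machines is not recursively enumerable. So the difference is infinite.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Given $i$, put $\delta=\delta_{2i}/2$ and search for a rational polynomial field $g$ with $\Norm{g-f}_r<\kappa\delta$. If machine $i$ does not halt, then $(g,I_{2i},U)$ has margin $\delta$. If it halts, then $f$ shows that $\kappa\delta$ is not a margin. So an algorithm as in the corollary would decide the halting problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
Entering the open set $U$ is an open condition on the field and the initial state. So $(f,I,U)$ is $C^{r'}$-robustly safe iff there is a $k$ such that no rational polynomial field $g$ with $\Norm{g}_{r'}<2^{-k}$ makes $(f+g,I,U)$ unsafe. This is a $\Sigma^0_2$ condition.

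The set of $i$ for which $W_i$ is finite is $\Sigma^0_2$-complete~\cite{Soare}. We reduce it to our problem by $i\mapsto I_{2i+1}$. Without signals, $\M$ does not halt on odd inputs. So all these problems are safe, by Lemma~\ref{lem:nominal} and Property~\ref{prop:sound}.

If $W_i$ is infinite, any signal makes $\M$ halt. By Lemma~\ref{lem:nominal}, $(f_\eta,I_{2i+1},U)$ is then not safe for arbitrarily small $\eta$. So there is no margin.

If $W_i$ is finite, the run of $\M$ without signals inspects its signal counter only during finitely many periods. The solutions of $f$ from the compact set $I_{2i+1}$ are regular and receive no signal. By continuous dependence, the solutions of every sufficiently close $g$ take the same edges during these periods. Later signals have no effect. So $\M$ does not halt, and $(g,I_{2i+1},U)$ is safe by Property~\ref{prop:sound}.
\end{proof}

\section{Conclusion}
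\label{sec:conclusion}

We proved that, for large $n$ and $r$, safety of a bounded smooth system under all $C^r$-small model errors guarantees no checkable certificate of any kind, and is harder to decide than safety itself. So the disturbances in the known converse theorems cannot be replaced by smooth model errors, whatever notion of certificate one uses.

The robustness in Theorem~\ref{thm:main} is one-sided. A perturbed system never reports a false halt, but it may switch itself off. Our results therefore do not decide whether universal computation can be stable or generic~\cite{Moore98,CR}. We made no attempt to minimize $n$ and $r$, and we leave open the smallest $r$ for which the theorems hold. We also leave open whether $f$ itself can be a polynomial with rational coefficients. For such fields, our result is the inapproximability of the margin in Corollary~\ref{cor:poly}.

\end{document}
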